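# Remote Strong Coordination and Reliable Communication with Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder sends an unending message over a noisy channel, and an outside observer must see what a prescribed memoryless channel would make of that message. We ask how much memory the encoder needs in order to look memoryless. It may reread the message, but otherwise keeps only about $\mu\log t$ bits at time $t$. For finite alphabets, a target of full support, a strictly feasible message rate and $\mu\ge1$, we find the least rate of common randomness. It is governed by a Rényi divergence of order $1+1/\mu$. The formula covers deterministic encoders on every channel, and stochastic encoders when the receiver is more capable than a tilted version of the observer. If the observer's channel has linearly independent rows, keyless secret communication at a positive rate under this constraint requires logarithmic memory.

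## I. Introduction

Strong coordination [2] asks that the signals in a network be close in total variation to an i.i.d. process. Cervia, Oechtering and Skoglund [1] proposed a remote version. The message is a sequence of i.i.d. symbols, which the decoder must recover. Meanwhile a third agent, Eve, must observe what she would if each symbol had passed through a given memoryless channel.

The system being imitated has no memory and can run forever. The block codes that imitate it store a random index whose length grows linearly with the horizon. We ask how much of this storage is necessary.

Logarithmic storage turns out to be the relevant scale. Among $n$ channel uses there are stretches of length proportional to $\log n$ in which Eve's channel is unusually clean. In such a stretch the encoder is hidden only by the randomness it has stored and the randomness it draws during the stretch. It cannot tell when a stretch occurs, so a smaller memory must be paid for with a higher rate of randomness.

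We determine this trade-off exactly for $\mu\log t$ bits of memory with $\mu\ge1$, in the two settings named in the abstract. The codes are causal, have logarithmic decoding delay, and remain coordinated over the whole infinite horizon. We also show that the formula fails in general for small $\mu$. For $\mu<1$, and for stochastic encoders on other channels, we obtain bounds only.

Section II fixes the notation and Section III gives the model and the results. Section IV constructs the codes, and Section V proves the lower bounds.

## II. Notation

Alphabets are finite and logarithms are binary. We write $[i,j]$ for an interval of integers, $X^n=(X_1,\dots,X_n)$, $X_J=(X_t)_{t\in J}$ and $[a]^+=\max\{a,0\}$. The total variation distance $\mathbb V$ is the largest difference between the two probabilities of an event. Relative entropy is $D$, and the Rényi divergence of order $1+\theta$ is
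$$D_{1+\theta}(P\|Q)=\frac1\theta\log\sum_zP(z)^{1+\theta}Q(z)^{-\theta}.$$

## III. System Model and Main Results

### A. System Model

The message symbols $M_1,M_2,\dots$ are i.i.d. with a law $P_M$ of full support, and $R_M=H(M)$. The channel $\bar P_{YZ|X}$ is memoryless and has no feedback. The decoder receives $Y$, Eve receives $Z$, and the target is a channel $\bar P_{Z|M}$. We abbreviate
$$K_x=\bar P_{Z|X=x},\qquad Q_m=\bar P_{Z|M=m},\qquad \bar P_{MZ}=P_M\bar P_{Z|M}.$$
The common randomness $C$ is a tape of fair bits, independent of the message.

An *online encoder* has finite state sets $\mathcal S_t$ and a fixed initial state. At time $t$ it is given $M^t$ and its state $S_{t-1}$. It reads new bits from the tape one by one, decides when to stop, and outputs $X_t$ and $S_t\in\mathcal S_t$. Its rule may depend on $t$, and reads a bounded number of bits for each $t$. Old tape bits and the tape position are available only through the state.

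A *stochastic* encoder may also use unlimited fresh private randomness at each step. A *deterministic* encoder may not. Let $B_n$ be the number of tape bits read up to time $n$. At each time $n$ the decoder, whose memory is unrestricted, estimates $M^n$ from $(Y^n,C)$.

**Definition 1.** A pair $(R_C,\mu)$ is *achievable* if for every $\varepsilon>0$ there are an online encoder, a decoder and a constant $d$ such that
$$\mathbb V\big(P_{M^nZ^n},\bar P_{MZ}^{\otimes n}\big)\le\varepsilon\quad\text{for all }n,\tag{1a}$$
$$\mathbb P\{\text{the estimate at time }n\text{ errs in one of its first }n-d\log n\text{ symbols}\}\to0,\tag{1b}$$
$$\limsup_{n\to\infty}\frac{\mathbb EB_n}{n}\le R_C,\qquad\limsup_{n\to\infty}\frac{\log|\mathcal S_n|}{\log n}\le\mu.\tag{1c}$$
The infimum of the achievable $R_C$ is $R_{\rm det}(\mu)$ for deterministic encoders and $R_{\rm sto}(\mu)$ for stochastic ones.

**Remark 1.** As in space complexity, the input is read-only and is not charged to the memory. It is not a source of hidden randomness, because (1a) tests $Z^n$ jointly with $M^n$.

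### B. Main Results

Let $\mathcal P$ be the set of laws $P_MP_{X|M}$ with $\sum_xP_{X|M}(x|m)K_x=Q_m$ for all $m$. We assume:

* **(A1)** $Q_m(z)>0$ for all $m,z$. We put $\kappa=\max_{m,z}\log(1/Q_m(z))$.
* **(A2)** Some law in $\mathcal P$ has $I(X;Y)>R_M$.

For a Markov chain $M-W-X-YZ$, define
$$\Delta_\mu(W)=\sum_{m,w}P_{MW}(m,w)\,D_{1+1/\mu}\big(P_{Z|W=w}\,\|\,Q_m\big).$$

#### 1) Deterministic encoders

**Theorem 1.** Under (A1) and (A2), for every channel and every $\mu\ge1$,
$$R_{\rm det}(\mu)=\min\big\{\Delta_\mu(X):\ P_{MX}\in\mathcal P,\ I(X;Y)\ge R_M\big\}.\tag{2}$$
For $0<\mu<1$ the right side is a lower bound.

#### 2) Stochastic encoders

For each $m$, the *tilted channel* is
$$\tilde K_{m,x}(z)\ \propto\ K_x(z)^{1+1/\mu}\,Q_m(z)^{-1/\mu}.\tag{3}$$
Condition **(MC)** says that the receiver is more capable than each tilted channel. That is, $I(X;Y)\ge I(X;\tilde Z)$ for every $m$ and every input law, where $\tilde Z\sim\tilde K_{m,X}$. It always holds when $Y=X$.

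**Theorem 2.** Assume (A1) and (A2).

(i) Let $\mu\ge1$, and let $M-W-X-YZ$ satisfy $P_{MX}\in\mathcal P$ and $I(W;Y)>R_M$. Then
$$R_{\rm sto}(\mu)\le\big[\Delta_\mu(W)+R_M-I(W;Y)\big]^+.\tag{4}$$
If the expression in brackets is negative, the tape need not be read at all.

(ii) Under (MC), for $\mu\ge1$,
$$R_{\rm sto}(\mu)=\min\big\{[\Delta_\mu(X)+R_M-I(X;Y)]^+:\ P_{MX}\in\mathcal P,\ I(X;Y)\ge R_M\big\}.\tag{5}$$
Under (MC) and for $0<\mu<1$, the right side is a lower bound.

#### 3) Small memory

Suppose the rows $K_x$ are linearly independent, so that $\mathcal P$ consists of one law. Fix a right inverse $K^+$ of the matrix $(K_x(z))_{x,z}$, and put $\Lambda=\max_z\sum_x|K^+(z,x)|$.

**Proposition 1.** Under (A1) and (A2), if the rows $K_x$ are linearly independent, then for every $\mu\ge0$
$$R_{\rm det}(\mu)\ge H(X|M)-2\mu\log\Lambda,\qquad R_{\rm sto}(\mu)\ge H(M|X)-2\mu\log\Lambda.$$

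### C. Secrecy constraints

Let $Q_m=Q$ for all $m$, where $Q$ has full support and is induced by some input law. Our codes make the relative entropy between the laws in (1a) uniformly small. Hence $\sup_nI(M^n;Z^n)$, the leakage of the entire stream, is as small as we wish.

Let $R_{\rm sec}(\mu)$ be the supremum of $H(M)$ over the sources for which $(0,\mu)$ is achievable by a stochastic encoder.

**Corollary 1.** For $\mu\ge1$,
$$R_{\rm sec}(\mu)\ge\sup_{W-X-YZ:\ P_Z=Q}\Big[I(W;Y)-\sum_wP_W(w)D_{1+1/\mu}(P_{Z|W=w}\|Q)\Big].\tag{6}$$
Under (MC), equality holds and $W=X$ suffices. If the rows $K_x$ are linearly independent, then $R_{\rm sec}(\mu)\le2\mu\log\Lambda$ for all $\mu\ge0$.

As $\mu\to\infty$, the right side of (6) increases to $\sup[I(W;Y)-I(W;Z)]$, the effective secrecy capacity of Hou and Kramer [5] for the target $Q$. Every positive rate below it can therefore be sustained forever with $O(\log t)$ bits of memory. When the rows are linearly independent, $o(\log t)$ bits never suffice.

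**Example.** Let the receiver and Eve have binary symmetric channels with crossover probabilities $p$ and $q<1/2$, and let $Q$ be uniform. Put $\alpha=1+1/\mu$. The tilted channel is binary symmetric with crossover probability $\tilde q=q^\alpha/(q^\alpha+(1-q)^\alpha)$. For $p\le\tilde q$ and $\mu\ge1$,
$$R_{\rm sec}(\mu)=H_\alpha(q)-H(p),$$
where $H_\alpha$ and $H$ are the binary Rényi and Shannon entropies. This is Wyner's formula [15] with a Rényi entropy for Eve's noise.

For $p=0$ and $q=0.1$, the rate is $0.286$ at $\mu=1$ and $0.401$ at $\mu=4$, and it tends to $0.469$. On the other hand $R_{\rm sec}(\mu)\le0.644\mu$, while $H_\alpha(0.1)>0.15$ for all $\alpha$. So the formula cannot extend to all $\mu>0$.

**Remark 2.** As $\mu\to\infty$, the bracket in (4) tends to $H(M|Z)+I(W;Z)-I(W;Y)$. The constraint on $R_C$ stated in [1, Theorem 1] lacks the first term. That term cannot be dropped: if $Y=Z$ and the target does not depend on $M$, Shannon's bound for ciphers forces $R_C\ge R_M$. We use the model of [1] but none of its theorems.

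#### Related work

The closest result is due to Yu and Tan [4]. For $s\in(0,1]$ they show that $\min\sum_xP_X(x)D_{1+s}(K_x\|Q)$ is the rate of channel resolvability [3] when total variation is replaced by $D_{1+s}$. They also apply this to the wiretap channel. Their encoder is unrestricted, and the order is part of the criterion. Here the criterion is total variation, and the order is determined by the memory.

The same authors show that exact stealth and secrecy have zero capacity for full-rank channels [6]. The last part of Corollary 1 is a counterpart for approximate coordination with little memory. Finite-state and real-time ciphers for noiseless links appear in [7], [8], and variable-length resolvability with feedback appears in [9]. We know of no earlier trade-off between memory and randomness for coordination through a noisy channel.

The results are covering analogues of the trellis code exponents of Viterbi [10] and Forney [11], with $\mu=1$ in the role of the cutoff rate. The achievability proof uses their random trellises, Hayashi's method for bounding relative entropy [12], and a decoding argument of the kind used for tree codes [16]. The converse uses windows of logarithmic length, as in the Erdős–Rényi law [13].

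## IV. Achievability

The proof of Theorem 2(i), and of the upper bounds in (2) and (5), has five steps:

1. construction of a random trellis whose branching depends on the symbol sent;
2. a bound on the relative entropy to the target, uniform in time;
3. analysis of the decoder;
4. selection of one code;
5. choice of the rates.

Fix $\theta=1/\mu\in(0,1]$ and a chain $M-W-X-YZ$ as in Theorem 2(i). Write $K_w=P_{Z|W=w}$ and $\delta(m,w)=D_{1+\theta}(K_w\|Q_m)$. Let $r_C,r_L$ be nonnegative rational-valued functions of $(m,w)$ such that, for some $\gamma>0$,
$$r_C+r_L\ge\delta+\gamma,\qquad\mathbb E\,r_L(M,W)<I(W;Y)-R_M.\tag{7}$$
We show that $(\mathbb E\,r_C(M,W),\mu)$ is achievable.

### A. Random trellis scheme

For a large constant $N$, let $N_t$ be the least power of two with
$$N_t\ge N\big((t+2)\log^2(t+2)\big)^\mu.$$
Then $\sum_{t\ge0}N_t^{-\theta}=O(N^{-\theta})$.

The state $S_t$ consists of an index $A_t\in[1,N_t]$ and the fractional parts of the two sums
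$$\Sigma_t^C=\sum_{i\le t}r_C(M_i,W_i),\qquad\Sigma_t^L=\sum_{i\le t}r_L(M_i,W_i).$$
The fractional parts range over a fixed finite set, so the memory condition in (1c) holds. The index $A_0$ is drawn uniformly at the start of the first step. A deterministic encoder draws it from the tape, and a stochastic encoder draws it privately.

The code consists of tables with independent entries. For each $t$, message prefix $m^t$, state $s$ and bit string $u$, draw
$$w_t(m^t,s)\sim P_{W|M=m_t},\qquad\sigma_t(m^t,s,u)\ \text{uniform on }[1,N_t].$$
At time $t$ the encoder does the following.

* It sets $W_t=w_t(M^t,S_{t-1})$ and sends $X_t\sim P_{X|W=W_t}$.
* It takes $\lfloor\Sigma^C_t\rfloor-\lfloor\Sigma^C_{t-1}\rfloor$ tape bits and $\lfloor\Sigma^L_t\rfloor-\lfloor\Sigma^L_{t-1}\rfloor$ private bits. These numbers are functions of $(S_{t-1},M_t,W_t)$. Call the resulting string $U_t$ and its length $\rho_t$.
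* It sets $A_t=\sigma_t(M^t,S_{t-1},U_t)$ and updates the fractional parts.

Over any time interval, the number of bits of each kind is within one of the corresponding sum of $r_C$ or $r_L$. Each step uses new table entries. Hence, after averaging over the tables, the tuples $(M_t,W_t,X_t,Y_t,Z_t)$ are i.i.d. with the chosen law.

### B. Approximating the target distribution

For given tables, let $D_n=D(P_{M^nZ^n}\|\bar P_{MZ}^{\otimes n})$. Run a second copy of the encoder with the same tables and message but with independent random bits, and mark its variables with primes. Put
$$F_t=\prod_{i\le t}\frac{K_{W_i'}(Z_i)}{Q_{M_i}(Z_i)},\qquad\lambda_t=\frac{K_{W_t}(Z_t)}{Q_{M_t}(Z_t)}.$$
The likelihood ratio $P_{Z^n|M^n}(Z^n|M^n)/\prod_tQ_{M_t}(Z_t)$ is the average of $F_n$ over the bits of the second copy.

Let $\mathcal T=(M^n,S_0,\dots,S_n,W^n,U^n,Z^n)$ be the record of the true run, and set
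$$f_t=\mathbb E[F_t\mid\mathcal T],\qquad g_t=\mathbb E\big[F_t\,\mathbf 1\{S_t'=S_t\}\mid\mathcal T\big].$$
Jensen's inequality gives $\mathbb ED_n\le\mathbb E\log f_n$.

Given $\mathcal T$, the entries not used by the true run remain independent with their original laws. Therefore $f_0=1$, $g_0=1/N_0$, and
$$f_t=(f_{t-1}-g_{t-1})+g_{t-1}\lambda_t,\tag{8a}$$
$$g_t\le g_{t-1}\lambda_t2^{-\rho_t}+f_t/N_t.\tag{8b}$$
For (8a), if $S'_{t-1}\ne S_{t-1}$ then $W'_t$ is a fresh entry, and the new factor has mean one because $\sum_wP_{W|M}(w|m)K_w=Q_m$. If the states agree, the new factor is $\lambda_t$. In (8b), the first term accounts for the event $(S'_{t-1},U'_t)=(S_{t-1},U_t)$. Outside that event, $A'_t$ is a fresh uniform entry, independent of $F_t$.

Define
$$\beta_0=\frac1{N_0},\qquad\beta_t=\beta_{t-1}\lambda_t2^{-\rho_t}+\frac1{N_t},\qquad h_t=\prod_{i=1}^t(1+\beta_{i-1}\lambda_i).$$
Since $h_t$ is nondecreasing, induction on (8) gives $f_t\le h_t$ and $g_t\le\beta_th_t$. Unrolling the recursion for $\beta_t$ and using (7),
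$$\beta_t\le4\sum_{j=0}^t\frac1{N_j}\prod_{i=j+1}^t\lambda_i\,2^{-\delta(M_i,W_i)-\gamma}.$$
The factors in the product are i.i.d., and $\mathbb E[\lambda_i^\theta\mid M_i,W_i]=2^{\theta\delta(M_i,W_i)}$. Since $\theta\le1$, the map $v\mapsto v^\theta$ is subadditive. Thus
$$\mathbb E\beta_t^\theta\le4^\theta\sum_{j=0}^tN_j^{-\theta}\,2^{-\theta\gamma(t-j)}.$$
Finally, $\lambda_t\le2^\kappa$ and $\ln(1+v)\le v^\theta/\theta$. Uniformly in $n$, we get
$$\mathbb ED_n\le\frac{2^{\kappa\theta}\log e}{\theta}\sum_{t\ge0}\mathbb E\beta_t^\theta=O(N^{-\theta}).\tag{9}$$

### C. Reliable communication

At time $n$ the decoder chooses the $m^n$ that maximizes
$$\Gamma_n(m^n)=\frac{P_M^{\otimes n}(m^n)\,P(Y^n\mid m^n,C)}{\prod_{t\le n}P_Y(Y_t)},$$
where $P(\cdot\mid m^n,C)$ is computed from the tables.

Fix $i\le n$ and put $l=n-i+1$ and $G=\Gamma_{i-1}(M^{i-1})$. Let $\Xi$ be the sum of $\Gamma_n(m^n)$ over the sequences that first differ from $M^n$ at position $i$. A first error at position $i$ implies $\Gamma_n(M^n)\le\Xi$.

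From time $i$ on, these sequences use tables that the true run never consults. Averaging over those tables turns $\Gamma_n(m^n)$ into $G\prod_{t=i}^nP_{M|Y}(m_t|Y_t)$. Hence $\mathbb E[\Xi/G]\le1$.

Let $\pi$ be the posterior probability of the true value of $(S_{i-1},B_{i-1})$, given the tables and $(M^{i-1},Y^{i-1},C)$. This pair takes $n^{O(1)}$ values, so $\mathbb P\{\pi\le v\}\le n^{O(1)}v$. Keeping only the true pair and the true private bits in the likelihood gives
$$\frac{\Gamma_n(M^n)}{G}\ge\frac\pi2\prod_{t=i}^n\frac{P_M(M_t)\,2^{-r_L(M_t,W_t)}\,P_{Y|W}(Y_t|W_t)}{P_Y(Y_t)}.\tag{10}$$
The logarithms of the factors are bounded and i.i.d., with mean
$$3\xi:=I(W;Y)-R_M-\mathbb Er_L>0.$$

A first error at $i$ therefore requires one of three events: $\Xi/G\ge2^{\xi l}$, or $\pi\le2^{1-\xi l}$, or the product in (10) is at most $2^{2\xi l}$. By the inequalities of Markov and Hoeffding, their total probability is at most $n^{O(1)}2^{-\xi'l}$ for some $\xi'>0$. Summing over $i\le n-d\log n$, the average probability in (1b) is $O(n^{-2})$ when $d$ is large.

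### D. Fixing the code

The sequence $D_n$ is nondecreasing. By (9) we can choose $N$ so that $\mathbb E\sup_nD_n\le\varepsilon^2$. With probability at least $1/2$ the tables then satisfy $\sup_nD_n\le2\varepsilon^2$, and Pinsker's inequality gives (1a).

The average error probabilities are summable, so (1b) holds for almost all tables. By the strong law, $B_n/n\to\mathbb Er_C$ almost surely. Fubini's theorem and bounded convergence then give (1c) for almost all tables. Some choice of tables thus meets all three conditions.

### E. Rate conditions

Put $\Delta=\Delta_\mu(W)$ and $s=I(W;Y)-R_M>0$. Take $\zeta\in[0,1]$ with $\zeta\Delta<s$. Let $r_L$ and $r_C$ be close rational upper approximations of $\zeta(\delta+\gamma)$ and $(1-\zeta)(\delta+\gamma)$, keeping zeros equal to zero. For small $\gamma$, (7) holds and $\mathbb Er_C$ is arbitrarily close to $(1-\zeta)\Delta$.

If $\Delta<s$, take $\zeta=1$, and the tape is never read. Otherwise let $\zeta\uparrow s/\Delta$. This proves Theorem 2(i). With $W=X$ and $\zeta=0$, the encoder is deterministic and its rate approaches $\Delta_\mu(X)$.

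A minimizer in (2) or (5) may have $I(X;Y)=R_M$. In that case, mix it with a small multiple of the law in (A2). Concavity of $I(X;Y)$ makes the inequality strict, and the objective is continuous. ∎

## V. Converse

Besides Fano's inequality, we use the fact that the relation "more capable" is preserved under products.

**Lemma 1** ([14]). Suppose that for each $t\in J$ the channel from $X_t$ to $Y_t$ is more capable than the channel from $X_t$ to $\tilde Z_t$. Then the product channels satisfy $I(X_J;\tilde Z_J)\le I(X_J;Y_J)$ for every law of $X_J$.

Indeed, by the Csiszár sum identity the difference equals $\sum_t[I(X_t;Y_t|V_t)-I(X_t;\tilde Z_t|V_t)]$, where $V_t$ consists of the $Y$'s before $t$ and the $\tilde Z$'s after $t$.

Assumption (A2) is not used in this section. Fix a code satisfying (1), and put
$$k=\max_{t\le n}\log|\mathcal S_t|\le(\mu+o(1))\log n.$$
Let $P^{(n)}=\frac1n\sum_{t\le n}P_{M_tX_t}$. By (1a), any limit point of $P^{(n)}$, as first $n\to\infty$ and then $\varepsilon\to0$, lies in $\mathcal P$. By (1b) and Fano's inequality, $I(M^n;Y^n|C)\ge nR_M-o(n)$. Also $I(X^n;Y^n|C)\le nI_{P^{(n)}}(X;Y)$. Subtracting,
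$$0\le\tfrac1nI(X^n;Y^n|M^n,C)\le I_{P^{(n)}}(X;Y)-R_M+o(1).\tag{11}$$

### A. Converse Proof of Theorems 1 and 2

Let $\mu>0$ and $\theta=1/\mu$. Put
$$\delta(m,x)=D_{1+\theta}(K_x\|Q_m),\qquad c(m,x)=D(\tilde K_{m,x}\|K_x),$$
and write $\delta_t,c_t$ for their values at $(M_t,X_t)$. On the support of $K_x$, (3) reads $\log(\tilde K_{m,x}/K_x)=\theta(\log(K_x/Q_m)-\delta(m,x))$. Averaging under $\tilde K_{m,x}$ gives
$$D(\tilde K_{m,x}\|Q_m)=\delta(m,x)+(1+\mu)\,c(m,x).\tag{12}$$
Fix $\eta\in(0,1/2)$, and set $\tau=(1+\eta)\log n$ and $\ell=\lceil\eta^{-1}\log n\rceil$.

#### 1) Eve's test

Given $m^n$ and an interval $J=[i,j]$, consider the following trial run. Start the encoder at time $i$ from a uniform state in $\mathcal S_{i-1}$, with a fresh tape, and pass each $X_t$, $t\in J$, through $\tilde K_{m_t,\cdot}$. Let $T_J$ be the law of the output, and put
$$G_J(z_J)=\log\frac{T_J(z_J)}{\prod_{t\in J}Q_{m_t}(z_t)}\le\kappa|J|.$$
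Eve raises an alarm if $G_J(Z_J)\ge\tau$ for some $J\subseteq[1,n]$ with $|J|\le\ell$.

Under the target law, Markov's inequality and a union bound show that the alarm has probability at most $n\ell2^{-\tau}=o(1)$. By (1a), under the code it has probability at most $\varepsilon+o(1)$.

#### 2) Windows

Cut $[1,n]$ into consecutive *windows*. Each window ends as soon as its sum of $c_t+\eta$ reaches $(1-\eta)\log n$, or at time $n$. The windows are determined by $(M^n,X^n)$. Each has length at most $\ell$ and satisfies $\sum_{t\in J}c_t\le(1-\eta)\log n+O(1)$. Their number $L$ satisfies
$$(L-1)(1-\eta)\log n\le\sum_{t\le n}c_t+\eta n.\tag{13}$$
Draw $\tilde Z_t\sim\tilde K_{M_t,X_t}$, independently given the run. We bound
$$\Omega=\mathbb E\sum_{\text{windows }J}G_J(\tilde Z_J)$$
from above and from below.

#### 3) Upper bound from coordination

Condition on $(M^n,X^n)$. Call a window *exposed* if $G_J(\tilde Z_J)\ge\tau$ with conditional probability at least $\eta$.

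The sum $\sum_{t\in J}\log(\tilde K_{M_t,X_t}/K_{X_t})(\tilde Z_t)$ has mean $\sum_{t\in J}c_t$ and variance $O(\ell)$. By Chebyshev's inequality it exceeds $(1-\eta/2)\log n$ with probability $o(1)$, uniformly. Changing measure back to the true channel, an exposed window triggers the alarm with probability at least $\frac\eta2n^{-1+\eta/2}$ for large $n$.

Different windows do so independently. If at least $n^{1-\eta/4}$ windows are exposed, the alarm therefore has conditional probability $1-o(1)$. By step 1, this many windows are exposed with probability at most $\varepsilon+o(1)$. Otherwise the exposed windows cover at most $\ell n^{1-\eta/4}=o(n)$ positions. Since $G_J\le\tau+\kappa|J|\,\mathbf 1\{G_J\ge\tau\}$, we obtain
$$\Omega\le\tau\,\mathbb EL+\kappa n\,(\eta+\varepsilon+o(1)).\tag{14}$$

#### 4) Lower bound from limited memory

Take the windows in order. For the current window $J=[i,j]$, let $\mathcal F$ consist of $M^n$, $C$ and the whole history before the window starts. This includes $i$, $S_{i-1}$, $B_{i-1}$ and $Y^{i-1}$. Window boundaries are stopping times, so the private randomness used from time $i$ on is independent of $\mathcal F$.

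Let $b$ be the number of tape bits read during $J$. Let $\pi$ be the conditional probability, given $\mathcal F$, of the realized pair $(j,b)$. Let $\nu$ be the law of $X_J$ given $(\mathcal F,j,b)$.

With probability at least $2^{-k-b}$, the trial run that defines $T_J$ starts from the true state and its tape begins with the $b$ bits actually read. In that case it produces $x_J$ with probability at least $\pi\nu(x_J)$, because a run that reads exactly $b$ bits does not depend on the rest of the tape. Hence
$$T_J\ge2^{-k-b}\,\pi\cdot\nu\tilde K,$$
where $\nu\tilde K$ is the law of $\tilde Z_J$ given $(\mathcal F,j,b)$. By (12),
$$D\Big(\nu\tilde K\,\Big\|\prod_{t\in J}Q_{M_t}\Big)=\mathbb E_\nu\sum_{t\in J}\big(\delta_t+(1+\mu)c_t\big)-I_\nu(X_J;\tilde Z_J).$$
It follows that
$$\mathbb E[G_J(\tilde Z_J)\mid\mathcal F,j,b]\ge\mathbb E_\nu\sum_{t\in J}\big(\delta_t+(1+\mu)c_t\big)-k-b+\log\pi-I_\nu(X_J;\tilde Z_J).\tag{15}$$

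To bound the term $\log\pi$, compare the law of $(j,b)$ with the product of a uniform law on $\ell$ points and a geometric law of ratio $2^{-\eta}$. This gives
$$\mathbb E[-\log\pi\mid\mathcal F]\le\log\ell+\eta\,\mathbb E[b\mid\mathcal F]-\log(1-2^{-\eta})=\eta\,\mathbb E[b\mid\mathcal F]+o(\log n).$$

For a deterministic encoder, $\nu$ is a point mass and the last term of (15) vanishes. For a stochastic encoder under (MC), Lemma 1 gives
$$I_\nu(X_J;\tilde Z_J)\le I_\nu(X_J;Y_J)\le\mathbb E\Big[\sum_{t\in J}\log\frac{\bar P_{Y|X}(Y_t|X_t)}{P(Y_t|Y^{t-1},M^n,C)}\,\Big|\,\mathcal F,j,b\Big].$$
The second inequality holds because, given $(\mathcal F,j,b)$, the denominators multiply to a probability law on $\mathcal Y^J$. Summed over the windows, the right side has expectation $I(X^n;Y^n|M^n,C)$.

Put $\mathcal I_n=0$ in the deterministic case and $\mathcal I_n=I(X^n;Y^n|M^n,C)$ in the stochastic case. Summing (15) over the windows,
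$$\Omega\ge\sum_{t\le n}\mathbb E[\delta_t+(1+\mu)c_t]-(\mu+o(1))(\log n)\,\mathbb EL-(1+\eta)\,\mathbb EB_n-\mathcal I_n.\tag{16}$$

#### 5) Rate of common randomness

Compare (14) with (16). The terms in $\mathbb EL$ add up to $(1+\mu+\eta+o(1))(\log n)\,\mathbb EL$. By (13), and since $c_t$ is bounded, this is at most
$$(1+\mu)\sum_{t\le n}\mathbb Ec_t+O(\eta n)+o(n),$$
where the constant in $O(\eta n)$ does not depend on $\eta$. The terms in $c_t$ cancel. Letting $n\to\infty$ and then $\eta\to0$,
$$\limsup_{n\to\infty}\frac1n\Big(\sum_{t\le n}\mathbb E\delta_t-\mathcal I_n\Big)\le R_C+\kappa\varepsilon.$$

The average $\frac1n\sum_t\mathbb E\delta_t$ is $\Delta_\mu(X)$ evaluated at $P^{(n)}$. Use (11) and pass to a limit point as $n\to\infty$ and $\varepsilon\to0$. We find a law in $\mathcal P$ with $I(X;Y)\ge R_M$ and
$$R_C\ge\begin{cases}\Delta_\mu(X)&\text{for deterministic encoders},\\ \Delta_\mu(X)+R_M-I(X;Y)&\text{for stochastic encoders under (MC)}.\end{cases}\tag{17}$$
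This completes the proofs of Theorems 1 and 2. ∎

### B. Proof of Proposition 1

#### 1) Entropy of the channel input

Let $h=H(X|M)$ under the unique law in $\mathcal P$. We claim that
$$\liminf_{n\to\infty}\tfrac1nH(X^n|M^n)\ge(1-\varepsilon)h-2\mu\log\Lambda.\tag{18}$$
Since $\Lambda\ge1$, we may assume $h>0$. Fix $0<\eta<\min\{h,1\}$ and $a>2\log\Lambda$. Take $L=\lfloor n/\ell\rfloor$ consecutive windows of the fixed length $\ell=\lfloor(\log n)/a\rfloor$. For each window $J$ and each $m^n$, let
$$\mathcal A_J=\{x_J:\ P_{X_J|M^n}(x_J|m^n)\ge2^{-\ell(h-\eta)}\},$$
where the probability is that of the code. Let $F$ be the fraction of windows with $X_J\in\mathcal A_J$.

Eve can estimate $F$. The function $\phi_J=(K^+)^{\otimes\ell}\mathbf 1_{\mathcal A_J}$ satisfies $|\phi_J|\le\Lambda^\ell$ and
$$\mathbb E[\phi_J(Z_J)\mid M^n,X^n]=\mathbf 1\{X_J\in\mathcal A_J\}.$$
For any input process, $\Phi=L^{-1}\sum_J\phi_J(Z_J)$ therefore satisfies $\mathbb E(\Phi-F)^2\le\Lambda^{2\ell}/L\to0$.

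The target law is produced by drawing the $X_t\sim P_{X|M=M_t}$ independently. For that input, $\mathbb EF\to0$ by the law of large numbers, because $|\mathcal A_J|\le2^{\ell(h-\eta)}$. So $\Phi\to0$ in probability under the target. As $\Phi$ is a function of $(M^n,Z^n)$, (1a) gives $\mathbb EF\le\varepsilon+o(1)$ under the code. By the definition of $\mathcal A_J$,
$$\sum_JH(X_J|M^n)\ge L\ell\,(h-\eta)(1-\varepsilon-o(1)).$$

Given $M^n$ and the state at the start of $J$, the block $X_J$ is independent of the earlier inputs, since the unread tape is fresh. Hence
$$H(X^n|M^n)\ge\sum_JH(X_J|M^n)-Lk.$$
Here $Lk/n\le\mu a+o(1)$. Letting $\eta\to0$ and $a\downarrow2\log\Lambda$ proves (18).

#### 2) Rate of common randomness

Given $M^n$ and the private randomness, $X^n$ is a function of the string read from the tape. The possible strings form a prefix-free set, and a string of length $b$ has probability $2^{-b}$. Thus
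$$I(X^n;C|M^n)\le\mathbb EB_n.$$
For a deterministic encoder the left side is $H(X^n|M^n)$, and (18) gives the first bound as $\varepsilon\to0$.

For a stochastic encoder, Fano's inequality and data processing give
$$
\begin{aligned}
nR_M-o(n)&\le I(M^n;X^n,C)\le I(M^n;X^n)+I(X^n;C|M^n)\\
&\le nH_{P^{(n)}}(X)-H(X^n|M^n)+\mathbb EB_n.
\end{aligned}
$$
Apply (18) and let $\varepsilon\to0$. The result is
$$R_C\ge R_M-I(M;X)-2\mu\log\Lambda=H(M|X)-2\mu\log\Lambda.\qquad∎$$

### C. Proof of Corollary 1

Theorem 2(i), with $W$ independent of $M$, gives (6). When $Q_m=Q$, the quantities $\Delta_\mu(X)$ and $I(X;Y)$ depend only on $P_X$, which induces $Q$. So (17) with $R_C=0$ gives the matching upper bound under (MC). If the rows are linearly independent, the unique law in $\mathcal P$ makes $X$ independent of $M$. Then $H(M|X)=R_M$, and the last inequality of Section V-B gives $R_M\le2\mu\log\Lambda$. ∎
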